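\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Weighted Max-Min Fairness and the Uniqueness of Congestion Equilibrium under Data Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a network is congested, its sharing rule determines how much of each user's demand is served. We ask which sharing rules make the outcome of competition between providers predictable. We work in the data-cap model of Wang, Ma and Xu, with continuous monotone rules and fixed tie-breaking. We prove that two or more providers have at most one congestion equilibrium, for all tariffs, congestion functions and user populations, if and only if they all use weighted max-min fair sharing with the same weights. Under any other rules, one pay-as-you-go plan and one capped plan can produce two strict equilibria, even with linear congestion and independent demands and values. The characterization fails if caps are excluded. Suppose that a user with demand $u$ can obtain $u/(1+qu)$ at congestion level $q$. This rule is not weighted max-min fair, yet any number of providers that use it with cap-free tariffs have at most one equilibrium whenever user types have a density.
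\end{abstract}

\section{Introduction}
An Internet service provider (ISP) limits its users' traffic in two ways. Its tariff, which often contains a data cap, discourages usage through charges. Its network throttles usage when congestion builds up. The throttling may cut every user by the same fraction, or it may fall mainly on the heavy users. We call the relation between demand, congestion and achievable usage the provider's \emph{sharing rule}.

Users choose among ISPs by comparing tariffs and congestion, and their choices in turn create the congestion. Studies of pricing and regulation start from an equilibrium of this feedback. If there are several equilibria, then tariffs and capacities do not determine revenue or welfare. Wang, Ma and Xu \cite{WMX} model such a market with data caps and a general sharing rule. They prove that the equilibrium is unique when there is one paid provider. For two providers, they prove that the equilibria are ordered if there is more than one. Their analysis does not tell us 1) whether several equilibria can occur, or 2) how the answer depends on the sharing rule and on the cap.

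In this paper, we determine exactly which sharing rules exclude multiple equilibria. As in \cite{WMX}, the rules are continuous and monotone. Each user breaks ties in a fixed way, and different providers may use different rules. Our results are as follows.
\begin{itemize}
\item Two or more providers have at most one equilibrium in every market if and only if their rules are weighted max-min fair with common weights (Theorem~\ref{thm:main}). This covers the rule $ue^{-q}$ adopted in \cite{WMX}, for any number of providers. Under such rules and fixed tariffs, neither added capacity nor entry raises the congestion of any existing provider (Proposition~\ref{prop:compare}).
\item Under all other rules, two strict equilibria occur in some duopoly with one pay-as-you-go plan, one capped plan, linear congestion, and independent demands and values (Proposition~\ref{prop:two} and Theorem~\ref{thm:main}).
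\item The cap is essential to this characterization. Under the rule $u/(1+qu)$ and user types with a density, any number of providers with cap-free tariffs have at most one equilibrium (Theorem~\ref{thm:capfree}), whereas a single cap can create two.
\end{itemize}

Weighted max-min fairness is usually justified by how it treats the users of one network. Our results characterize it by its effect on a market of several networks.

\section{Related Work}
The closest work is \cite{WMX}, from which we take the model. Theorem~1 of that paper contains the two facts recalled above. Its Theorem~2 shows, among other things, that added capacity or entry does not raise the congestion of a single incumbent. Price competition under congestion was studied earlier by Reitman \cite{Reitman} and Gibbens \emph{et al.} \cite{GMS}, and by Ma \cite{Ma} for pay-as-you-go tariffs. Ma and Misra \cite{MM} prove that a single bottleneck has a unique rate equilibrium under a broad class of allocation mechanisms. We find that the choice of mechanism matters once users can switch between bottlenecks.

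Milchtaich \cite{Mil00} proves uniqueness results for large crowding games, in which the congestion of an option depends on the mass of users who choose it. Bhattacharya and Makiranta \cite{BM} recently obtained uniqueness with spillovers between options. In both settings, a user adds the same weight to whichever option she chooses. Our market reduces to such a game when sharing is proportional and tariffs are cap-free. In general, however, a user's load changes when she switches. Galichon \emph{et al.} \cite{GSV} derive monotonicity of equilibria from gross substitutes together with the monotonicity of a weighted total. Lemma~\ref{lem:movers} is a version of the revealed-preference and weighted-total arguments of these papers. Our contribution is to determine when suitable weights exist.

Other work characterizes the network topologies that guarantee a unique equilibrium \cite{Mil05,RS}, and the cost-sharing rules that guarantee the existence of a pure equilibrium \cite{GMW}. We ask a question of the same kind about sharing rules. These rules are parametric rationing methods in the sense of Young \cite{Young}. Weighted max-min fairness is the allocation of generalized processor sharing \cite{PG}. It also appears, through axioms on a single rationing problem, in the characterizations of Moulin \cite{Moulin} and Flores-Szwagrzak \cite{FS}. We know of no earlier characterization of it by uniqueness of equilibrium. The proof of Theorem~\ref{thm:capfree} borrows ideas from envy-free assignment \cite{ADG} and power diagrams \cite{Aur}.

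\section{Model}
\subsection{Users, Sharing Rules and Tariffs}
A user's type $\phi=(u,v)$ consists of her desired demand $u$ and her value $v$ per unit of data. Types are distributed by a finite measure $\mu$ on some rectangle $[0,U]\times[0,V]$. The providers are $\mathcal N=\{1,\dots,n\}$. If provider $i$ has congestion level $q$, the user can consume at most $\rho_i(u,q)$ there.

\begin{assumption}\label{ass:rule}
Each sharing rule $\rho_i:\mathbb R_+^2\to\mathbb R_+$ is continuous, non-decreasing in $u$ and non-increasing in $q$. Moreover, $\rho_i(u,0)=u$ and $\rho_i(u,q)\to0$ as $q\to\infty$.
\end{assumption}

This is Assumption~1 of \cite{WMX}, with monotonicity read in the weak sense. It includes the \emph{proportional} rules $u\,x(q)$, such as $ue^{-q}$, and the \emph{max-min} rule $\min\{u,1/q\}$, which is a common approximation of TCP \cite{MM}. It also includes the \emph{think-time} rule $u/(1+qu)$. The last rule is the rate of a user who waits time $q$ for each unit of data and then spends time $1/u$ using it.

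Provider $i$ has a cap $g_i\in[0,\infty]$, a lump-sum fee $f_i\ge0$ and a per-unit fee $p_i\ge0$. It charges $t_i(y)=f_i+p_i(y-g_i)^+$ for $y$ units. A tariff is \emph{cap-free} if it can be written as $f_i+p_iy$. Flat rates, pay-as-you-go plans and classical two-part tariffs are all cap-free. As in \cite{WMX}, a user's utility and usage at provider $i$ are
\[
\pi_i(\phi,q)=\max_{0\le y\le\rho_i(u,q)}\{vy-t_i(y)\},\qquad
y_i(\phi,q)=\begin{cases}\rho_i(u,q)&\text{if }v\ge p_i,\\ \min\{\rho_i(u,q),g_i\}&\text{if }v<p_i.\end{cases}
\]
Both are non-increasing in $q$. There is also an option $0$ with a fixed utility $\pi_0(\phi)\ge0$. It represents abstention or the free provider of \cite{WMX}.

\subsection{Congestion and Equilibrium}
Given the levels $\bq=(q_1,\dots,q_n)$, each user chooses an option of highest utility. She breaks ties by a personal ranking of the options that does not depend on $\bq$. The load $d_i(\bq)$ is the integral of $y_i(\phi,q_i)$ over the users who choose $i$.

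\begin{assumption}
Provider $i$ has a continuous, non-decreasing congestion function $Q_i:\mathbb R_+\to\mathbb R_+$ with $Q_i(0)=0$.
\end{assumption}

The main example is \emph{linear} congestion $Q_i(d)=d/c_i$, where $c_i$ is the capacity. For given sharing rules, a \emph{market} is a choice of the tariffs, the congestion functions, $\mu$, $\pi_0$ and the rankings. All data are assumed measurable.

\begin{definition}
A vector $\bq$ is an equilibrium if $q_i=Q_i(d_i(\bq))$ for all $i\in\mathcal N$. It is strict if every type in the support of $\mu$ has a unique best option.
\end{definition}

If ties have measure zero at every $\bq$, then the loads are continuous and bounded, and Brouwer's theorem gives an equilibrium, as in \cite{WMX}. Without this condition an equilibrium need not exist. We therefore state uniqueness as ``at most one equilibrium''.

\subsection{Comparing Two Equilibria}
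An \emph{expansion} of a market weakly lowers each $Q_i$, weakly raises $\pi_0$, and possibly adds providers. Everything else stays fixed, including the rankings of the old options. In particular, every market is an expansion of itself.

Let $\bq$ be an equilibrium of a market, let $\bq'$ be an equilibrium of an expansion, and put $S=\{i\in\mathcal N:q'_i>q_i\}$. A \emph{mover from $j$ to $i$} is a user who chooses $i\in S$ under $\bq'$ and $j\ne i$ under $\bq$.

\begin{lemma}\label{lem:movers}
Suppose that $S\neq\emptyset$.
\begin{enumerate}
\item Movers exist. Every mover from $j$ has $j\in S$ and $y_j(\phi,q_j)>\rho_j(u,q'_j)$.
\item There is no nonzero $\lambda\in\mathbb R_+^S$ such that, for all $i,j$, almost every mover from $j$ to $i$ satisfies
\begin{equation}\label{eq:weights}
\lambda_i\,y_i(\phi,q'_i)\le\lambda_j\,y_j(\phi,q_j).
\end{equation}
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:movers} says that the providers in $S$ gain load only by exchanging users among themselves, and that the exchange must create load under every weighting. It also gives $|S|\ge2$. Hence any two equilibria of a market with at most three providers are ordered coordinatewise.

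\section{Sharing Rules That Guarantee Uniqueness}
In this section, we first describe a family of rules under which no exchange of users creates load. We then construct markets in which an exchange does create load, and show that the construction applies to all rules outside the family.

\subsection{Weighted Max-Min Fairness}
\begin{definition}\label{def:fair}
The rules $\rho_1,\dots,\rho_n$ are weighted max-min fair with common weights if there are functions $w:(0,\infty)\to(0,\infty)$ and $x_i:\mathbb R_+\to[0,\infty]$ such that
\[
\rho_i(u,q)=\min\{u,\;w(u)\,x_i(q)\}\qquad\text{for all }i\in\mathcal N,\ u>0,\ q\ge0.
\]
\end{definition}

Here $x_i(q)$ is the share that provider $i$ offers per unit of weight. Proportional rules have $w(u)=u$, and the max-min rule has $w(u)=1$.

\begin{proposition}\label{prop:compare}
Let $\rho_1,\dots,\rho_n$ be weighted max-min fair with common weights. If $\bq$ is an equilibrium of a market and $\bq'$ is an equilibrium of an expansion, then $q'_i\le q_i$ for all $i\in\mathcal N$. In particular, every market has at most one equilibrium.
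\end{proposition}

Intuitively, a user leaves a provider only if it now throttles her, so she frees at least $w(u)$ shares there. At her new provider she takes at most $w(u)$ shares. Thus switching cannot raise the total load when load is measured in shares. The argument does not use the shape of the tariffs. It applies to any continuous tariffs, including menus of plans, if users take their largest optimal usage.

\subsection{Markets with Two Equilibria}
We call a two-provider market a \emph{simple duopoly} if congestion is linear, $\pi_0=0$, $u$ and $v$ are independent with densities, one tariff is pay-as-you-go, and the other has a positive finite cap. For a light demand $u_A$ and a heavy demand $u_B$ with $0<u_A<u_B$, we write $a_i(q)=\rho_i(u_A,q)$ and $b_i(q)=\rho_i(u_B,q)$.

\begin{proposition}\label{prop:two}
Suppose that some levels $q_1,q_2$ satisfy
\begin{equation}\label{eq:bad}
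b_1(q_1)<u_B,\qquad a_2(q_2)<u_A,\qquad a_2(q_2)<b_1(q_1),\qquad a_1(q_1)\,b_2(q_2)>a_2(q_2)\,b_1(q_1).
\end{equation}
Then some simple duopoly with rules $\rho_1,\rho_2$ has two strict equilibria.
\end{proposition}

The first two conditions say that provider 1 throttles heavy users and provider 2 throttles light users. The third lets us choose tariffs under which the two groups trade places when congestion rises. The fourth says that, for suitable group sizes, this trade raises the load at both providers. The higher congestion then sustains itself.

\subsection{The Characterization}
\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $\rho_1,\dots,\rho_n$ satisfy Assumption~\ref{ass:rule}. Every market with these rules has at most one equilibrium if and only if the rules are weighted max-min fair with common weights. If they are not, then some two of them admit a simple duopoly with two strict equilibria.
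\end{theorem}

Theorem~\ref{thm:main} requires no differentiability. Since the two equilibria are strict, the multiplicity does not come from tie-breaking.

\begin{corollary}\label{cor:cases}
\begin{enumerate}
\item Suppose that $n\ge2$ providers use the same rule $\rho$, which is strictly decreasing in $q$ for every $u>0$. Every market has at most one equilibrium if and only if $\rho$ is proportional.
\item If one provider uses a proportional rule and another uses the max-min rule, then some simple duopoly between them has two strict equilibria.
\end{enumerate}
\end{corollary}

The first part shows that the choice $\rho=ue^{-q}$ in \cite{WMX} excludes multiplicity, and that every strictly decreasing rule which is not proportional permits it. The second part shows that two rules can each guarantee uniqueness when all providers adopt them, and yet fail to do so when they meet in one market.

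\section{The Role of the Data Cap}
The markets in Proposition~\ref{prop:two} contain one capped plan. In this section, we show that this plan cannot in general be replaced by a cap-free one. All providers now use the think-time rule $u/(1+qu)$. By Corollary~\ref{cor:cases}, some simple duopoly with this rule has two strict equilibria.

\subsection{Markets with One Cap}
The following example, which has two user types, shows that the equilibria can be arbitrarily far apart. Fix $K\ge2$ and let $m=K^2(K+1)$. Heavy users have demand $u_B=1$ and mass $1$. Light users have $1/u_A=m(Km-1)-1$ and mass $K(Km-1)$. Congestion is linear, with $c_1=1/(m(m+1))$ and $c_2=K/m$. If all users consume their achievable demand, both rows below satisfy $q_i=d_i/c_i$.
\begin{center}
\begin{tabular}{c|cc|cc}
levels & users of 1 & users of 2 & $d_1$ & $d_2$\\ \hline
$\bq=(m,1)$ & heavy & light & $1/(m+1)$ & $K/m$\\
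$\bq'=(Km,K)$ & light & heavy & $K/(m+1)$ & $K^2/m$
\end{tabular}
\end{center}
To support these choices, write $a(q)$ and $b(q)$ for the achievable demands of the light and heavy users. Provider 1 charges $1$ per unit. Provider 2 sets
\[
g\in\big(a(1),b(Km)\big),\qquad f=\frac{a(1)+a(K)}2,\qquad p=\frac{\bar b-f}{\bar b-g}>1,\qquad\text{where }\bar b=\frac{b(m)+b(Km)}2 .
\]
A light user with value $1$ compares the utilities $0$ and $a(q_2)-f$. A heavy user with value $p$ compares $(p-1)b(q_1)$ and $pg-f=(p-1)\bar b$. If we take the two values slightly above $1$ and $p$, both rows are therefore strict equilibria. In the second one, each provider is $K$ times as congested and every user is worse off.

\subsection{Markets without Caps}
\begin{theorem}\label{thm:capfree}
Suppose that all providers use the rule $u/(1+qu)$ and cap-free tariffs. Suppose also that $\mu$ has a density or is a product of two atomless measures. Then the market has at most one equilibrium, whatever the number of providers.
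\end{theorem}

The proof of Theorem~\ref{thm:capfree} is geometric. If we describe a user by $1/u$ and her utility, then the market shares of cap-free providers are convex cells in the plane. Two equilibria would give a cycle of movers, and after a limiting argument this cycle traces a closed polygon through the cells. The cycle can create load only if the polygon runs clockwise. Its users are then willing to move only if the polygon runs counterclockwise. A capped tariff escapes this argument because its two linear pieces act as different tariffs with one congestion level.

In summary, the sharing rule and the tariff format determine uniqueness together. Common-weight max-min fairness tolerates every tariff. For the distributions in Theorem~\ref{thm:capfree}, the think-time rule tolerates any mixture of flat-rate, pay-as-you-go and two-part tariffs, but it can fail with a single cap.

\section{Conclusions}
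Among continuous monotone sharing rules, weighted max-min fairness with common weights is necessary and sufficient for every market of two or more providers to have at most one congestion equilibrium. The think-time rule shows that necessity depends on the presence of data caps. A model of capped competition with rules outside this family therefore needs further restrictions on the market, or a way to select an equilibrium. We have held tariffs fixed, and we do not claim that revenue-maximizing providers would choose those in our examples. We also leave open the full list of rules that guarantee uniqueness under cap-free tariffs.

\appendix
\noindent\textbf{Proof of Lemma~\ref{lem:movers}:}
Let $d_i$ and $d'_i$ be the loads in the two equilibria. For $i\in S$ we have $Q_i(d'_i)\ge q'_i>q_i=Q_i(d_i)$, and so
\begin{equation}\label{eq:loads}
d'_i>d_i\qquad\text{for all }i\in S.
\end{equation}
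A user who chooses $i\in S$ in both equilibria consumes no more under $\bq'$. Hence movers exist.

Consider a mover from $j$ to $i$, and mark her utilities under $\bq'$ by primes. If $\pi'_j\ge\pi_j$, then
\[
\pi'_j\ge\pi_j\ge\pi_i\ge\pi'_i\ge\pi'_j .
\]
She would be indifferent between $i$ and $j$ in both equilibria and would break the tie in opposite ways, which is impossible. Thus $\pi'_j<\pi_j$. This forces $j\in S$, and it means that her old usage at $j$ is no longer achievable. The first part follows.

Suppose that $\lambda$ satisfies (\ref{eq:weights}). Then almost every user contributes no more to $\sum_{i\in S}\lambda_id'_i$ than to $\sum_{i\in S}\lambda_id_i$. For movers this is (\ref{eq:weights}). Every other user either stays with one provider in $S$ or contributes nothing under $\bq'$. Since $\lambda\ne0$, integration contradicts (\ref{eq:loads}). \done

\noindent\textbf{Proof of Proposition~\ref{prop:compare}:}
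Suppose that $S\ne\emptyset$. For $i\in S$, (\ref{eq:loads}) gives $d'_i>0$, and so $x_i(q'_i)>0$. Put $\lambda_i=1/x_i(q'_i)$, with $1/\infty=0$. By Lemma~\ref{lem:movers}, a mover from $j$ to $i$ satisfies $u\ge y_j(\phi,q_j)>\rho_j(u,q'_j)$. Therefore $\rho_j(u,q'_j)=w(u)x_j(q'_j)$ and $\lambda_j>0$. It follows that
\[
\lambda_jy_j(\phi,q_j)>w(u)\ge\lambda_i\rho_i(u,q'_i)\ge\lambda_iy_i(\phi,q'_i).
\]
As movers exist, $\lambda\neq0$. This contradicts the second part of Lemma~\ref{lem:movers}. For uniqueness, apply the comparison in both directions to two equilibria of one market. \done

\noindent\textbf{Proof of Proposition~\ref{prop:two}:}
\emph{Step 1: the levels.} Since $a_1(q_1)\le b_1(q_1)$, condition (\ref{eq:bad}) also gives $a_2(q_2)<b_2(q_2)$. For small $\eta_1,\eta_2>0$, replace $q_1$ by the largest level at which $b_1$ equals $b_1(q_1)+\eta_1$. Replace $q_2$ by the largest level at which $a_2$ equals $a_2(q_2)+\eta_2$. By continuity and the first two conditions in (\ref{eq:bad}), the new levels exist, are positive, and are below the old ones. Thus $a_1(q_1)$ and $b_2(q_2)$ do not decrease, and all the strict inequalities persist when $\eta_1$ and $\eta_2$ are small. We choose $\eta_2$ after $\eta_1$ so that $a_2(q_2)\ne a_1(q_1)$.

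For $\delta>0$, let $q'_i=q_i+\delta$. We abbreviate the values at $q_i$ by $a_i,b_i$ and the values at $q'_i$ by $a'_i,b'_i$. The four numbers $a_i,b_i$ are positive. Because we took the largest levels, $b'_1<b_1$ and $a'_2<a_2$ for every $\delta>0$.

\emph{Step 2: the tariffs.} Fix $g$ with $a_2<g<\min\{b_1,b_2\}$. Let $\delta$ be small enough that $b'_1,b'_2>g$ and $a'_1>0$. Put
\[
f=\frac{a_2+a'_2}2,\qquad \bar b=\frac{b_1+b'_1}2,\qquad p=\frac{\bar b-f}{\bar b-g}>1 .
\]
Then $pg-f=(p-1)\bar b$. As $\delta\to0$, the fee $p$ tends to $p_0=(b_1-a_2)/(b_1-g)>1$. We use the tariffs $t_1(y)=y$ and $t_2(y)=f+p(y-g)^+$. At the levels $(z_1,z_2)\in\{\bq,\bq'\}$, four types have the following utilities and preferred providers.
\begin{center}
\begin{tabular}{c|cc|cc}
type & utility at 1 & utility at 2 & under $\bq$ & under $\bq'$\\ \hline
$(u_A,1)$ & $0$ & $a_2(z_2)-f$ & 2 & 1\\
$(u_B,p)$ & $(p-1)b_1(z_1)$ & $(p-1)\bar b$ & 1 & 2\\
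$(u_B,1)$ & $0$ & $g-f$ & 2 & 2\\
$(u_A,p)$ & $(p-1)a_1(z_1)$ & $p\,a_2(z_2)-f$ & \multicolumn{2}{c}{the same provider}
\end{tabular}
\end{center}
In the last row, the difference of the utilities tends to $(p_0-1)(a_1-a_2)\ne0$ under both $\bq$ and $\bq'$. So all the comparisons are strict for small $\delta$.

\emph{Step 3: the users.} Let $\mu_A,\mu_B,\nu_A,\nu_B$ be the uniform probability measures on
\[
[u_A,u_A+\varepsilon],\qquad[u_B,u_B+\varepsilon],\qquad[1+\varepsilon,1+2\varepsilon],\qquad[p+\varepsilon,p+2\varepsilon],
\]
respectively, and let $\mu=(\alpha\mu_A+\mu_B)\times(\nu_A+\beta\nu_B)$. The four groups of users, in the order of the table, have masses $\alpha,\beta,1,\alpha\beta$. Choose $\varepsilon\in(0,\delta)$ so small that $1+2\varepsilon<p$, that $\rho_2(u_A+\varepsilon,q_2)<g$, and that each group has the strict preferences in its row. Every user has positive utility at provider 1, so nobody takes option $0$. The third group consumes exactly $g$. The other groups consume their achievable demand.

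\emph{Step 4: the masses and capacities.} We need $d_i(\bq')/q'_i=d_i(\bq)/q_i$ for $i=1,2$. These equations read
\[
\alpha A_1-\beta B_1+\alpha\beta C_1=0,\qquad
\beta B_2-\alpha A_2+\alpha\beta C_2=g\Big(\frac1{q_2}-\frac1{q'_2}\Big).
\]
Here $A_i$ is the average usage of the first group when it uses provider $i$, divided by that provider's level at the time. The coefficient $B_i$ is the same quantity for the second group. The coefficient $C_i$ is the change in this quantity for the fourth group, and is zero if that group does not use $i$. None of the coefficients depends on $\alpha$ or $\beta$. As $\delta\to0$, we have $A_i\to a_i/q_i$, $B_i\to b_i/q_i$ and $C_i\to0$.

For small $\delta$ and $\alpha\in[0,1]$, the first equation gives $\beta=\alpha A_1/(B_1-\alpha C_1)$. The left side of the second equation is then a continuous function $h(\alpha)$ with $h(0)=0$. As $\delta\to0$,
\[
h(1)\to\frac{a_1b_2-a_2b_1}{b_1q_2}>0,
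\]
while the right side is positive and tends to zero. So for small $\delta$ there is a solution with $\alpha,\beta>0$. With $c_i=d_i(\bq)/q_i>0$, both $\bq$ and $\bq'$ are strict equilibria. Dividing $\mu$ and the capacities by the total mass makes $\mu$ a probability measure. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Sufficiency is Proposition~\ref{prop:compare}. A duopoly with two equilibria extends to $n$ providers if the other providers charge lump-sum fees above $UV$. By Proposition~\ref{prop:two}, it is therefore enough to assume that (\ref{eq:bad}) never holds, for any ordered pair of distinct providers and any $0<u_A<u_B$, and to derive the form in Definition~\ref{def:fair}.

\emph{Step 1: all providers trace the same curve.} Fix $u_A<u_B$, and let $\Gamma_i$ be the set of points $(a_i(q),b_i(q))$ other than the origin. By Assumption~\ref{ass:rule}, $\Gamma_i$ has exactly one point with each coordinate sum in $(0,u_A+u_B]$. Suppose that two providers have different points with the same sum. Label these points $(a_1,b_1)$ and $(a_2,b_2)$ so that $a_2<a_1$ and $b_1<b_2$. Then $b_1<u_B$, $a_2<u_A$, $a_2<a_1\le b_1$ and $a_1b_2>a_2b_1$, which is (\ref{eq:bad}). Hence all the curves $\Gamma_i$ equal one curve $\Gamma$.

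Condition (\ref{eq:bad}) depends only on two points of $\Gamma$, so it also fails when both points come from the same provider. Fix a provider and drop its index. Let $r=a/b\le1$ on the set where $b>0$. For levels $z,z'$ in this set, we have
\begin{equation}\label{eq:good}
b(z)<u_B,\quad a(z')<u_A,\quad a(z')<b(z)\quad\Longrightarrow\quad r(z)\le r(z').
\end{equation}

\emph{Step 2: the ratio is monotone after throttling begins.} We claim that, for $z<z'$ with $b(z')>0$,
\begin{equation}\label{eq:mono}
b(z)<u_B\ \Longrightarrow\ r(z')\ge r(z),\qquad\qquad a(z)<u_A\ \Longrightarrow\ r(z')\le r(z).
\end{equation}
If the first implication fails, then $a(z')<a(z)\le\min\{u_A,b(z)\}$, and (\ref{eq:good}) gives a contradiction.

Suppose that the second implication fails. Move $z$ up to the last point of $[z,z']$ at which $r$ has the same value. Then $r>r(z)$ on $(z,z']$, and still $a(z)<u_A$. Since $r(z)<1$, we have $a(z)<b(z)$. So we can move $z'$ toward $z$, keeping $z'>z$, until $a(z)<b(z')$. The inequalities $r(z')>r(z)$ and $a(z')\le a(z)$ force $b(z')<b(z)\le u_B$. Now (\ref{eq:good}), with $z$ and $z'$ exchanged, gives $r(z')\le r(z)$. This contradiction proves (\ref{eq:mono}).

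\emph{Step 3: the weights.} For $u>0$, let $\tau(u)=\inf\{z:\rho(u,z)=0\}\in(0,\infty]$. Write $u\sim u'$ if $\tau(u)=\tau(u')$ and $\rho(u,z)/\rho(u',z)$ is constant on some interval $(z_0,\tau(u))$. This is an equivalence relation.

Given $u$, choose $z$ with $0<\rho(u,z)<u$. By continuity, $0<\rho(u',z)<u'$ for all $u'$ near $u$. Both implications in (\ref{eq:mono}) apply to such a pair. Their ratio is thus a positive constant from $z$ onward, as long as the heavier user's achievable demand is positive. Hence $u\sim u'$. The equivalence classes are open and $(0,\infty)$ is connected, so there is only one class.

Let $\tau$ be the common value of $\tau(u)$, and put $w(u)=\lim_{z\uparrow\tau}\rho(u,z)/\rho(1,z)\in(0,\infty)$. Then $w(u_A)/w(u_B)$ is the value of $a/b$ on $\Gamma$ near the origin. By Step 1, $w$ is the same for all providers.

\emph{Step 4: the shares.} Let $z<\tau$ and $\rho(u,z)<u$. Take any $u'\neq u$ and let $z'\uparrow\tau$ in (\ref{eq:mono}), using the first implication if $u'<u$ and the second if $u'>u$. In both cases we obtain
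\[
\frac{\rho(u,z)}{w(u)}\ge\frac{\rho(u',z)}{w(u')}.
\]
Define $x(z)=\sup_{u'>0}\rho(u',z)/w(u')$, which is zero for $z\ge\tau$. Then $\rho(u,z)\le w(u)x(z)$ for all $u>0$ and all $z$, with equality whenever $\rho(u,z)<u$. Therefore $\rho(u,z)=\min\{u,w(u)x(z)\}$. \done

\noindent\textbf{Proof of Corollary~\ref{cor:cases}:}
A proportional rule is weighted max-min fair with $w(u)=u$. Conversely, let a weighted max-min fair rule be strictly decreasing in $q$. For $q>0$ we have $\rho(u,q)<u$, so $\rho(u,q)/\rho(1,q)=w(u)/w(1)$. Letting $q\downarrow0$ shows that this ratio equals $u$. Thus $\rho(u,q)=u\rho(1,q)$.

For the second part, note that $w(u)/w(1)=\rho(u,q)/\rho(1,q)$ whenever both achievable demands are positive and throttled. This ratio is $u$ for a proportional rule and $1$ for the max-min rule, so the two rules have no common weights. Both parts now follow from Theorem~\ref{thm:main}. \done

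\noindent\textbf{Proof of Theorem~\ref{thm:capfree}:}
Write the tariffs as $f_i+p_iy$ and put $s=1/u$. If $v>p_i$, the usage at level $z$ is $1/(s+z)$ and the utility is
\begin{equation}\label{eq:util}
\frac{v-p_i}{s+z}-f_i .
\end{equation}
If $v\le p_i$, both (\ref{eq:util}) and the true utility are nonpositive. We may therefore use (\ref{eq:util}) to find the best providers of any user whose best utility is positive. A utility that is positive at some level is strictly decreasing in the level.

Suppose that there are two equilibria $\bq\neq\bq'$, labeled so that $S\ne\emptyset$.

\emph{Step 1: a cycle of movers.} Two providers with the same tariff have the same level in any equilibrium. Otherwise the more congested one would carry no load and would have level zero. We take $\lambda$ to be constant on each class of such providers. Movers within a class then satisfy (\ref{eq:weights}), so we may treat each class as one provider and assume that the tariffs are distinct.

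Discard the types with $u=0$ or with $v=p_i$ for some $i$. Also discard those for which, under $\bq$ or $\bq'$, one of the expressions (\ref{eq:util}) is zero or two of them are equal. Each of these conditions either determines $v$ from $u$ or holds for at most one $u$, so the discarded set is null.

Movers who consume nothing under $\bq'$ satisfy (\ref{eq:weights}) for every $\lambda\ge0$. All other remaining movers have positive utility and strict preferences among providers in both equilibria. Let $\gamma_{ji}$ be the supremum of $(s+q_j)/(s+q'_i)$ over these movers from $j$ to $i$, or zero if there are none. It is finite because $q'_i>0$.

Suppose that the product of the $\gamma_{ji}$ around every directed cycle in $S$ is at most $1$. Let $\lambda_j\ge1$ be the largest product along a directed path starting at $j$, where the empty path has product $1$. Then $\lambda_j\ge\gamma_{ji}\lambda_i$, which contradicts Lemma~\ref{lem:movers}. So some simple cycle has product greater than $1$. By choosing movers near the suprema, we obtain a circuit in the following sense.

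A \emph{circuit} consists of $k\ge2$ providers and $k$ users $(s_\ell,v_\ell)$, both indexed modulo $k$, together with levels $0\le z_\ell<z'_\ell$, such that:
\begin{itemize}
\item among these providers, $\ell$ is best for user $\ell$ under $z$, and $\ell+1$ is best for her under $z'$, both with positive utility;
\item the \emph{gain} $\prod_\ell (s_\ell+z_\ell)/(s_\ell+z'_{\ell+1})$ is greater than $1$.
\end{itemize}
The definition allows ties. From now on we use only the circuit, and no longer the market.

\emph{Step 2: general position.} The circuit from Step 1 has no ties, so it survives small changes of the fees and types. We first raise the lump-sum fees slightly to make them distinct. We then perturb the types to obtain the following property.
\begin{quote}
(P) Take any $k\ge3$ of the providers and $k$ of the users, indexed in any way modulo $k$, and any nonnegative levels. If every user $\ell$ has equal utility at $\ell$ and $\ell+1$, then no user has that same utility at a third of these providers.
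\end{quote}
To see that this is possible, note that user $(s,v)$ has utility $\psi$ at provider $i$ exactly when
\begin{equation}\label{eq:affine}
v=s\psi+L_i(s,\psi),\qquad\text{where }L_i(s,\psi)=f_is+z_i\psi+p_i+f_iz_i .
\end{equation}
If user $\ell$ has utility $\psi_\ell$ at both $\ell$ and $\ell+1$, then $P_\ell=(s_\ell,\psi_\ell)$ lies on the set $L_\ell=L_{\ell+1}$. This set is a line because $f_\ell\ne f_{\ell+1}$. A third tie leaves at most one position for $P_\ell$, unless the three points $(f_i,z_i)$ are collinear. As the fees are distinct, collinearity confines $z$ to a hyperplane. In both cases, the tuples $(z,P_1,\dots,P_k)$ that violate (P) form a semialgebraic set of dimension at most $2k-1$. By (\ref{eq:affine}), the types are polynomial functions of these tuples, so the violating types form a null set in $\mathbb R^{2k}$. There are finitely many selections and indexings, and so (P) holds after almost every perturbation.

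\emph{Step 3: halving a circuit.} We show that every circuit yields another one on subsets of its providers and users. Its intervals of levels lie inside the old ones, and its width $\sum_\ell(z'_\ell-z_\ell)$ is at most half the old width.

Let $Z$ be the set of vectors $\zeta$ with $z\le\zeta\le z'$ and $\sum_i\zeta_i=\frac12\sum_i(z_i+z'_i)$. Every user has positive best utility at every $\zeta\in Z$. For a row-stochastic $k\times k$ matrix $X$, let $n_i$ be its column sums. Kakutani's theorem gives a pair $(\zeta,X)$ such that each row $\ell$ of $X$ is supported on the best providers of user $\ell$ at $\zeta$, and $\zeta$ maximizes $\sum_in_i\zeta_i$ over $Z$. Define the disjoint sets
\[
I=\{i:\zeta_i=z_i\},\qquad J=\{i:\zeta_i=z'_i\}.
\]
By the optimality of $\zeta$, there is a multiplier $\kappa$ with $n_i\ge\kappa$ for $i\notin I$ and $n_i\le\kappa$ for $i\notin J$. We need two facts about the choices at $\zeta$.
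\begin{itemize}
\item[(a)] If $\ell\in I$, then provider $\ell$ is best for user $\ell$, and all her best providers lie in $I$. Indeed, her utility at $\ell$ is still her best utility under $z$. Every positive utility is at most what it was under $z$, and is strictly smaller outside $I$.
\item[(b)] If some $i\in J$ is best for user $\ell$, then $\ell+1$ is also best and lies in $J$. Indeed, her utilities satisfy
\[
\pi_i(\zeta_i)=\pi_i(z'_i)\le\pi_{\ell+1}(z'_{\ell+1})\le\pi_{\ell+1}(\zeta_{\ell+1})\le\pi_i(\zeta_i),
\]
so equality holds throughout.
\end{itemize}

Since $\zeta\ne z$, some provider lies outside $I$. By (a), $\sum_{i\notin I}n_i\le k-|I|$, and so $\kappa\le1$. Thus $n_i\le1$ for $i\notin J$. By (b), the $k-|J|$ users with $\ell+1\notin J$ put all their weight outside $J$. Their rows and the columns outside $J$ therefore form a doubly stochastic matrix. By Birkhoff's theorem, its support contains a perfect matching. The other users put weight only on $J$, so by (b) each of them can be matched to $\ell+1$.

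We obtain a bijection $\sigma$ that sends each user to one of her best providers at $\zeta$, with $\sigma(\ell)=\ell+1$ whenever $\ell+1\in J$. By (a), $\sigma$ maps $I$ onto $I$, so we may also reset $\sigma(\ell)=\ell$ on $I$. The gain factors as
\[
\prod_\ell\frac{s_\ell+z_\ell}{s_\ell+\zeta_{\sigma(\ell)}}\ \cdot\ \prod_\ell\frac{s_\ell+\zeta_{\sigma(\ell)}}{s_\ell+z'_{\ell+1}},
\]
and one of the two factors exceeds $1$. The first factor splits over the cycles of the permutation $\ell\mapsto\sigma(\ell)$, and the second over the cycles of $\sigma(\ell)\mapsto\ell+1$. A fixed point contributes at most $1$, so some cycle of length at least two contributes more than $1$. This cycle avoids $I$ in the first case and $J$ in the second. It is therefore a circuit, with levels $(z,\zeta)$ or $(\zeta,z')$ restricted to its providers. Its width is at most half the old width.

\emph{Step 4: the limit.} Repeat Step 3 indefinitely. The sets of providers and users eventually stop shrinking, at some size $k\ge2$. The nested intervals converge to levels $z^*$. We pass to a subsequence on which the cyclic arrangement is constant. At $z^*$, both $\ell$ and $\ell+1$ are best for user $\ell$, with some utility $\psi_\ell>0$. Define
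\[
G=\prod_\ell\frac{s_\ell+z^*_\ell}{s_\ell+z^*_{\ell+1}},\qquad
H=\prod_\ell\frac{\psi_\ell+f_\ell}{\psi_\ell+f_{\ell+1}} .
\]
Each circuit in the subsequence has $z\le z^*\le z'$, so $G$ is at least its gain. Hence $G>1$.

In passing from $z$ to $z'$, user $\ell$ loses at least as much utility at $\ell$ as at $\ell+1$. By (\ref{eq:util}), this means
\[
\frac{(v_\ell-p_\ell)(z'_\ell-z_\ell)}{(s_\ell+z_\ell)(s_\ell+z'_\ell)}\ge
\frac{(v_\ell-p_{\ell+1})(z'_{\ell+1}-z_{\ell+1})}{(s_\ell+z_{\ell+1})(s_\ell+z'_{\ell+1})}>0 .
\]
Multiply these inequalities over $\ell$, cancel $\prod_\ell(z'_\ell-z_\ell)$, and take the limit. Since $v_\ell-p_i=(\psi_\ell+f_i)(s_\ell+z^*_i)$ for $i\in\{\ell,\ell+1\}$, the result is
\begin{equation}\label{eq:GH}
H\ge G>1 .
\end{equation}

\emph{Step 5: orientation.} Take the functions $L_i$ of (\ref{eq:affine}) at $z^*$, and let $P_\ell=(s_\ell,\psi_\ell)$. Provider $i$ gives user $\ell$ utility at most $\psi_\ell$ exactly when $v_\ell\le s_\ell\psi_\ell+L_i(P_\ell)$. Her best providers are therefore the minimizers of $L_i(P_\ell)$.

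If $k=2$, expanding the products shows that $G>1$ means $(s_1-s_2)(z^*_1-z^*_2)<0$, and $H>1$ means $(\psi_1-\psi_2)(f_1-f_2)<0$. Both points lie on the line $L_1=L_2$, so
\[
(f_1-f_2)(s_1-s_2)+(z^*_1-z^*_2)(\psi_1-\psi_2)=0 .
\]
The two terms have a positive product and sum to zero, which is impossible.

Now let $k\ge3$. By (P), the minimizers at $P_\ell$ are exactly $\ell$ and $\ell+1$. The functions $L_i$ are affine, so $\ell$ is the only minimizer on the open segment from $P_{\ell-1}$ to $P_\ell$. Thus the vertices and open edges of the polygon $P_1\cdots P_k$ have pairwise different sets of minimizers, and the polygon is simple. It lies in the positive quadrant, and
\[
\ln G=\sum_\ell\int_{P_{\ell-1}}^{P_\ell}\frac{ds}{s+z^*_\ell},\qquad
\ln H=\sum_\ell\int_{P_{\ell-1}}^{P_\ell}\frac{d\psi}{\psi+f_\ell}.
\]

Suppose that the polygon runs counterclockwise. A vertical line that avoids the vertices meets its interior in finitely many intervals. Let $i$ and $j$ be the minimizers at the bottom and the top of one such interval. Then $L_j-L_i$ is nonnegative at the bottom and nonpositive at the top, so $z^*_j\le z^*_i$. The bottom edge is traversed with $s$ increasing, and the top edge with $s$ decreasing. The interval therefore contributes $1/(s+z^*_i)-1/(s+z^*_j)\le0$ to the integrand of $\ln G$. Integrating over $s$ gives $G\le1$.

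Suppose that the polygon runs clockwise, and use horizontal lines. Let $i$ and $j$ be the minimizers at the left and right ends of an interval. The same comparison gives $f_j\le f_i$. The left edge is traversed with $\psi$ increasing, and the right edge with $\psi$ decreasing. The interval contributes $1/(\psi+f_i)-1/(\psi+f_j)\le0$ to the integrand of $\ln H$, and so $H\le1$.

Both cases contradict (\ref{eq:GH}). \done

\end{document}
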